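\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Clustering time series under the Fr\'echet distance\\ for every monotone norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Driemel, Krivo\v{s}ija and Sohler showed how to summarize $n$ time series of complexity $m$ by $k$ centers of complexity $\ell$ so that the maximum, or the sum, of the Fr\'echet distances to the nearest center is within a factor $1+\eps$ of optimal. For constant $k$, $\ell$ and $\eps$ their two algorithms take $O(nm\log m)$ time, and the one for the sum is randomized. We give one deterministic $(1+\eps)$-approximation algorithm for \emph{every} monotone norm of these distances. Its running time is $(k\ell/\eps)^{O(k\ell)}(nm+T)$, where $T$ is the time to compute a subgradient of the norm. We extend the result to outliers and, for symmetric norms, to constraints on the clusters. Under the Exponential Time Hypothesis a factor $k^{\Omega(k\ell)}$ is unavoidable. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no such algorithm exists for curves in the plane.

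Keywords: time series, clustering, Fr\'echet distance, norm objectives, approximation algorithms, parameterized complexity.
\end{abstract}

\section{Introduction}

A large collection of recorded signals is easier to understand once it has been reduced to a few typical shapes. Two recordings of the same process seldom run at the same pace, so it is natural to compare them by the Fr\'echet distance, which allows any monotone change of the time axis. A typical shape should also be simple, or it will reproduce the noise in the data. These considerations led Driemel, Krivo\v{s}ija and Sohler~\cite{dks} to the following problem. We are given $n$ real-valued time series with at most $m$ vertices each, and we must choose $k$ centers with at most $\ell$ vertices each. In the \emph{$(k,\ell)$-center} problem we minimize the largest distance from an input to its nearest center. In the \emph{$(k,\ell)$-median} problem we minimize the sum of these distances. The main result of~\cite{dks} is that for constant $k$, $\ell$ and $\eps$, both problems can be $(1+\eps)$-approximated in $O(nm\log m)$ time, the second with constant probability.

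The maximum and the sum are only two ways of aggregating the distances. One may prefer the sum of squares, as in $k$-means, or the sum of the $q$ largest distances. The signals may carry priorities. They may come from several groups of patients, and we may want the group that is worst off to be represented as well as possible (socially fair clustering). In each case we minimize a \emph{monotone norm} of the vector of distances. The two algorithms of~\cite{dks} are tied to their objectives. The first uses the fact that all inputs are served within one common radius, and the second estimates a sum from a uniform sample.

\paragraph{Our results}
Our main result, Theorem~\ref{thm:main}, is a deterministic $(1+\eps)$-approximation algorithm for an arbitrary monotone norm $f$, with running time
\[ (k\ell/\eps)^{O(k\ell)}\,(nm+T_f). \]
Here $T_f$ is the time to compute a subgradient of $f$, which is $O(n)$ in all the examples above if the groups are disjoint. The norm is part of the input and need not be symmetric, and the centers have at most $\ell$ vertices. We know of no earlier approximation scheme for general norms under the continuous Fr\'echet distance with near-linear running time. For the two original objectives the theorem removes the factor $\log m$ from the bounds of~\cite{dks}. For the median it also removes the randomization, and it replaces an exponential dependence on $1/\eps$ by a polynomial one.

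We prove two extensions. We can discard $z$ outliers at the price of a factor $((z+1)/\eps)^{O(z)}$ in the running time (Theorem~\ref{thm:outliers}). We can also compute a list of $(k\ell/\eps)^{O(k\ell)}\log^k n$ solutions that contains near-optimal centers for every partition of the input and every symmetric monotone norm (Theorem~\ref{thm:list}). This gives approximation schemes under constraints such as capacities.

Three lower bounds, all for the maximum norm, limit further improvement. Under the Exponential Time Hypothesis (ETH), a factor $k^{\Omega(k\ell)}$ is needed for any ratio below $3/2$ (Theorem~\ref{thm:eth}). Our exponent is therefore optimal up to a constant factor when $\ell/\eps\le k^{O(1)}$; we do not claim optimality outside this range. With an unrestricted number of outliers, the problem is W[1]-hard to approximate (Theorem~\ref{thm:hard-outliers}). It is also W[1]-hard to approximate for curves in the plane (Theorem~\ref{thm:plane}), so the restriction to univariate series is essential.

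\paragraph{Challenge and ideas}
There are two obstacles.
\begin{itemize}
\item[(A)] A center may have a small zigzag anywhere along a long edge. A ball of curves therefore has no small net~\cite{dks}, and knowing a center roughly does not let us enumerate its possible shapes.
\item[(B)] Under a general norm we do not know which inputs matter, or at which scale. For the maximum norm one input can force a zigzag. For the sum, that zigzag may have to be ignored.
\end{itemize}
Against (A) we attach at most $\ell+1$ real numbers, the \emph{landmark values}, to each input. We group the vertices of a center into \emph{blocks} of nearby values, and show that deleting a block far from the landmark values of an input does not increase the distance to that input (Theorem~\ref{thm:blocks}). This follows the signatures and the vertex removal theorem of~\cite{dks}. Deleting whole blocks makes the proof short and avoids any general position assumption.

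Against (B) we weight the inputs by a subgradient of $f$ at the current solution, an idea of Abbasi et al.~\cite{abbasi}. If the solution is poor, much of the weight lies on inputs that an optimal center would serve better. We show that the \emph{quantiles} of the weighted landmark values then locate a missing block of that center, and that the quantiles of the current distances reveal the precision at which to place it. Each vertex of each optimal center is guessed at most twice. The algorithm never guesses the optimal cost or the distance of an input to its optimal center.

\paragraph{Related work}
Both original problems are NP-hard for $k=1$ if $\ell$ is part of the input~\cite{bdg,bds}. For $(k,\ell)$-center in $\RR^d$, Buchin et al.~\cite{bdg} give constant-factor approximations. For $(k,\ell)$-median in $\RR^d$, Buchin, Driemel and Rohde~\cite{bdr} achieve the ratio $1+\eps$ with centers of $2\ell-2$ vertices. Cheng and Huang~\cite{ch} achieve it with $\ell$ vertices and constant probability in time $\widetilde O(n\,m^{O(k\ell^2)}(dk\ell/\eps)^{O(dk\ell/\eps)})$. For sums of fixed powers of the distances there are randomized constructions of coresets of size polylogarithmic in $m$~\cite{cdrss,mrss}. Under the \emph{discrete} Fr\'echet distance, where short curves have bounded doubling dimension, $(k,\ell)$-median has a near-linear time approximation scheme even for large $k$~\cite{dhps,dhpsy}.

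Chakrabarty and Swamy~\cite{cs} studied clustering under symmetric norms. Abbasi et al.~\cite{abbasi} give a randomized approximation scheme for all monotone norms in spaces whose algorithmic $\eps$-scatter dimension is bounded by a function $\lambda(\eps)$. It takes time $\exp(\widetilde O(k\lambda(\eps/10)/\eps))$ times a polynomial. Their applications are doubling, Euclidean, planar and bounded-treewidth metrics. The ordinary scatter dimension of time series is unbounded (Section~\ref{sec:scatter}), and a bound on the algorithmic variant would still give a running time exponential in $1/\eps$.

Lists of solutions for constrained clustering originate in the Euclidean setting~\cite{dx,bjk}; see~\cite{bgi} for other spaces. In general metrics, Dai, Li and Peng~\cite{dlp} give a parameterized $(3+\eps)$-approximation for capacitated clustering under symmetric norms. The number of outliers was treated as a parameter for $k$-median and $k$-means in~\cite{aisx}.

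\section{Preliminaries}

A \emph{time series}, or \emph{curve}, of complexity $m\ge2$ is a sequence of real \emph{vertices} $\tau(1),\dots,\tau(m)$. We extend it to a function on $[1,m]$ by linear interpolation, and write $\tau[s,u]$ for its restriction to $[s,u]$. The set of curves of complexity at most $m$ is $\Delta_m$. A \emph{matching} of two curves $\tau,c$ is a pair $\phi,\psi$ of continuous non-decreasing maps from $[0,1]$ onto their domains. The \emph{Fr\'echet distance} is
\[ d_F(\tau,c)=\min_{\phi,\psi}\ \max_{t\in[0,1]}|\tau(\phi(t))-c(\psi(t))| . \]
The minimum is attained and $d_F$ is a pseudometric. For complexities $m$ and $\ell$, one can decide whether $d_F(\tau,c)\le\delta$ in $O(m\ell)$ time and compute $d_F(\tau,c)$ in $O(m\ell\log(m\ell))$ time~\cite{ag}. Matchings of consecutive pieces can be concatenated. Moving every vertex by at most $r$ moves a curve by at most $r$.

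We work on a real RAM. We write $[k]=\{1,\dots,k\}$, and $\one_C$ for the indicator vector of a set $C$. The next two observations are standard; the greedy matching in the first also appears in~\cite{dks}.

\begin{observation}\label{obs:segment}
Let $a\le b$. Suppose that $\tau[s,u]$ starts within $\delta$ of $a$, ends within $\delta$ of $b$, stays in $[a-\delta,b+\delta]$, and satisfies $\tau(t)-\tau(t')\le2\delta$ for $s\le t<t'\le u$. Then its Fr\'echet distance to the segment from $a$ to $b$ is at most $\delta$.
\end{observation}
\begin{proof}
Match $\tau(t)$ to $\max\{a,\max\tau[s,t]-\delta\}$. This point starts at $a$, moves continuously and monotonically in $[a,b]$, and stays within $\delta$ of $\tau(t)$. Match the rest of the segment to $\tau(u)$.
\end{proof}

\begin{observation}\label{obs:quantiles}
Consider $N$ reals with non-negative weights of total $W$, and let $0<\theta\le W$. In time $O(NW/\theta)$ we can find at most $W/\theta$ reals, the \emph{$\theta$-quantiles}, such that every closed interval of weight at least $\theta$ contains one of them.
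\end{observation}
\begin{proof}
For $j=1,\dots,\lfloor W/\theta\rfloor$, use linear-time weighted selection to find the least $x$ for which $(-\infty,x]$ has weight at least $j\theta$. If $[a,b]$ has weight at least $\theta$, then some $j\theta$ exceeds the weight of $(-\infty,a)$ but not that of $(-\infty,b]$. The corresponding $x$ lies in $[a,b]$.
\end{proof}

\subsection{Problem statement}

Let $P$ be a family of $n\ge2$ curves from $\Delta_m$, and let $k\ge1$, $\ell\ge2$ and $0<\eps\le1$. A norm $f$ on $\RR^P$ is \emph{monotone} if $0\le y\le y'$ implies $f(y)\le f(y')$. It is \emph{symmetric} if it is invariant under permutations of the coordinates. For $X=(x_1,\dots,x_k)\in\Delta_\ell^k$ let $d_F(\tau,X)=\min_i d_F(\tau,x_i)$, and define
\[ \cost_f(P,X)=f\big((d_F(\tau,X))_{\tau\in P}\big),\qquad \opt_f(P)=\inf_{X\in\Delta_\ell^k}\cost_f(P,X). \]
We call the problem of minimizing this cost \emph{$(k,\ell,f)$-clustering}.

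We access $f$ through a routine with running time $T_f$. Given $y\ge0$, it returns a vector $w\ge0$ with
\begin{equation}\label{eq:oracle}
\langle w,y\rangle=f(y)\qquad\text{and}\qquad \langle w,y'\rangle\le f(y')\quad\text{for all }y'\ge0 .
\end{equation}
By monotonicity, the positive part of any subgradient of $f$ at $y$ is such a vector. For the sum, $w=\one_P$. For the sum of the $q$ largest entries, including the maximum, $w$ indicates $q$ largest entries. For the $p$-norm, $w_\tau=(y_\tau/\|y\|_p)^{p-1}$. For a maximum of weighted sums, as in priority and socially fair clustering, $w$ is the weight vector of a largest sum.

\section{On landmarks of time series}

The following notion is a variant of the vertices of a $\delta$-signature~\cite{dks}. It is also related to the persistence of a local extremum~\cite{elz}. The asymmetry between left and right serves to break ties.

\begin{definition}[turns]\label{def:turn}
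Let $\tau$ have complexity $m$ and let $\delta\ge0$. An index $j$ is a \emph{$\delta$-peak} of $\tau$ if there are reals $1\le s<j<u\le m$ such that
\[ \tau<\tau(j)\text{ on }[s,j),\qquad \tau\le\tau(j)\text{ on }[j,u],\qquad \max\{\tau(s),\tau(u)\}<\tau(j)-2\delta . \]
It is a \emph{$\delta$-valley} if it is a $\delta$-peak of $-\tau$, and a \emph{$\delta$-turn} if it is either. The set $V_\delta(\tau)$ consists of $\tau(1)$, $\tau(m)$ and the values of $\tau$ at its $\delta$-turns.
\end{definition}

\begin{definition}[landmarks]
The \emph{prominence} of an index $j$ is the least $\delta\ge0$ for which $j$ is not a $\delta$-turn. The \emph{landmarks} of $\tau$ are $1$, $m$ and the $\ell-1$ other indices of largest prominence (all of them if there are fewer), with ties broken arbitrarily. We write $V(\tau)$ for the set of values of $\tau$ at its landmarks. We write $e(\tau)$ for the largest prominence of an index that is not a landmark, or $0$ if there is none.
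\end{definition}

Thus $j$ is a $\delta$-turn exactly if its prominence exceeds $\delta$. The set $V(\tau)$ has at most $\ell+1$ elements and does not depend on $\delta$.

\subsection{Useful properties of landmarks}

\begin{observation}\label{obs:turn}
If $s<t<u$ and $\tau(t)>\max\{\tau(s),\tau(u)\}+2\delta$, then $(s,u)$ contains a $\delta$-peak, namely the first point at which $\tau[s,u]$ attains its maximum. The symmetric statement holds for valleys.
\end{observation}

\begin{lemma}\label{lem:turns}
Let $d_F(\tau,c)\le\delta$.
\begin{itemize}
\item[(i)] Every element of $V_\delta(\tau)$ is within $\delta$ of a vertex of $c$.
\item[(ii)] If $c\in\Delta_\ell$, then $e(\tau)\le\delta$. Hence every $\delta$-turn is a landmark and $V_\delta(\tau)\subseteq V(\tau)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Endpoints are matched to endpoints. Let $j$ be a $\delta$-peak, with $s,u$ as in Definition~\ref{def:turn}. The piece of $c$ matched to $\tau[s,u]$ has its maximum within $\delta$ of $\tau(j)$, while both its ends are below $\tau(j)-\delta$. So the maximum is attained at a vertex of $c$. Valleys are symmetric.

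(ii) Let $j<j'$ be $\delta$-peaks, with parameters $s,u$ and $s',u'$. If $\tau(j)\ge\tau(j')$, then $j<s'<j'$. Otherwise $j<u<j'$. In both cases some point between the peaks is more than $2\delta$ below each of them. Hence $p\ge1$ peaks yield $2p+1$ points along $\tau$ whose values alternately rise and fall by more than $2\delta$. The matched points of $c$ alternately rise and fall strictly, so $c$ has at least $2p$ edges. There are therefore at most $(\ell-1)/2$ peaks, and likewise for valleys. So at most $\ell-1$ indices have prominence above $\delta$.
\end{proof}

\begin{definition}[blocks]
Let $c\in\Delta_\ell$ and $R>0$. Sort the vertices of $c$ by value and cut the sorted list at every gap larger than $7R$. The parts are the \emph{$R$-blocks} of $c$. The \emph{hull} of a block is the smallest interval containing its values. For a set $\BB$ of blocks, $c[\BB]$ is the sequence of the vertices in these blocks, in their order along $c$. A pair $(\tau,\delta)$ \emph{needs} a block if some vertex of the block is within $\delta$ of $V_\delta(\tau)$.
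\end{definition}

There are at most $\ell$ blocks, and each hull has length at most $7R(\ell-1)$.

\begin{theorem}\label{thm:blocks}
Let $d_F(\tau,c)\le\delta\le R$, and let $\BB$ be a set of $R$-blocks of $c$ that includes all blocks needed by $(\tau,\delta)$. Then $c[\BB]$ contains the first and the last vertex of $c$, and $d_F(\tau,c[\BB])\le\delta$.
\end{theorem}
\begin{proof}
The blocks of the first and the last vertex are needed, because $\tau(1),\tau(m)\in V_\delta(\tau)$. Deleting a block changes neither the other blocks nor whether they are needed. By induction, it suffices to delete a single block $B$ that is not needed.

Let $[\alpha,\beta]$ be its hull, and put $a=\alpha-5R$ and $b=\beta+5R$. Every vertex of $c$ in $[\alpha-7R,\beta+7R]$ belongs to $B$. Take a maximal run of consecutive vertices of $c$ from $B$, and extend it along the two adjacent edges until it reaches $\{a,b\}$ on each side. This gives a piece $c'$ of $c$ that stays in $[a,b]$. Fix an optimal matching and let $\tau[s,u]$ be the piece matched to $c'$. It stays in $[a-\delta,b+\delta]$.

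There is no $\delta$-turn in $(s,u)$. Indeed, by Lemma~\ref{lem:turns}(i) its value would be within $\delta$ of a vertex of $c$. That vertex would lie in $[\alpha-7R,\beta+7R]$, so $B$ would be needed.

Suppose that $c'$ starts and ends at $a$. Then $\tau(s),\tau(u)\le a+\delta$, while $\tau[s,u]$ reaches a value of at least $\alpha-\delta>a+3\delta$. Observation~\ref{obs:turn} gives a $\delta$-peak in $(s,u)$, a contradiction. Likewise $c'$ cannot start and end at $b$. By symmetry we may assume that it runs from $a$ to $b$.

Suppose that $\tau(t)-\tau(t')>2\delta$ for some $s\le t<t'\le u$. There is no $\delta$-peak in $(s,t')$ and no $\delta$-valley in $(t,u)$, so Observation~\ref{obs:turn} gives
\[ \tau(t)\le\tau(s)+2\delta\le a+3\delta<b-3\delta\le\tau(u)-2\delta\le\tau(t'), \]
again a contradiction. By Observation~\ref{obs:segment}, $\tau[s,u]$ is within distance $\delta$ of the segment from $a$ to $b$.

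The pieces $c'$ of different runs are disjoint. Replacing each by its segment keeps the distance to $\tau$ at most $\delta$. The new curve moves monotonically from the vertex before each run to the vertex after it. Up to reparametrization, it is $c$ with $B$ deleted.
\end{proof}

\section{$(k,\ell,f)$-clustering}

In this section we use the parameters
\[ \eta=\eps/12,\qquad \gamma=\eta/k,\qquad K=\lceil 10\ell/(\eta\gamma)\rceil . \]
We compute the landmarks of all input curves once, in $O(nm)$ time (Lemma~\ref{lem:compute}).

\subsection{Generating candidate vertices}

Algorithm~\ref{alg:cand} evaluates a solution $X$ and proposes vertices with which to improve it.

\begin{algorithm}[h]
\caption{Generate candidate vertices from a current solution}\label{alg:cand}
\KwData{centers $X\in\Delta_\ell^k$}
\KwResult{a cost estimate $F(X)$ and a set $G(X)\subset\RR$}
For each $\tau\in P$, compute $D_\tau$ with $d_F(\tau,X)\le D_\tau\le(1+\eta)d_F(\tau,X)$ (Lemma~\ref{lem:distance})\;
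If $D=0$, return $F(X)=0$ and $G(X)=\emptyset$\;
Compute $w$ satisfying (\ref{eq:oracle}) for $y=D$, and put $F(X)=f(D)$ and $\mu_\tau=w_\tau D_\tau/F(X)$\;
For each $\tau$, place weight $\mu_\tau$ on every element of $V(\tau)$. Let $A$ be the $(\gamma/\ell)$-quantiles\;
For each $\tau$, place weight $\mu_\tau$ on the number $D_\tau$. Let $\Sigma$ be the $\gamma$-quantiles\;
Return $F(X)$ and $G(X)=\{a+j\sigma/K : a\in A,\ \sigma\in\Sigma,\ j\in\ZZ,\ |j|\le K^2\}$\;
\end{algorithm}

We call the elements of $A$ \emph{anchors}. Since $\mu$ is a probability distribution on $P$, we have $|A|\le\ell(\ell+1)/\gamma$ and $1\le|\Sigma|\le1/\gamma$. Hence $A\subseteq G(X)$ and $|G(X)|=O(k^4\ell^4/\eps^6)$.

For the analysis, fix any $O=(o_1,\dots,o_k)\in\Delta_\ell^k$ and any real $\Lambda>\cost_f(P,O)$. Let $\delta_\tau=d_F(\tau,O)$, and let $C_1,\dots,C_k$ be a partition of $P$ according to a nearest center of $O$. We ignore indices with $C_i=\emptyset$. For the others we put
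\[ \rho_i=\Lambda/f(\one_{C_i}),\qquad R_i=\rho_i/\eta,\qquad h_i=\gamma\rho_i . \]
The number $h_i$ is the precision at which we will find $o_i$. Note that $10\ell R_i\le Kh_i$.

By the blocks of $o_i$ we mean its $R_i$-blocks, and we say that $\tau\in C_i$ needs a block if $(\tau,\delta_\tau)$ does. A curve $\tau\in C_i$ is a \emph{witness} against $X$ if
\[ \delta_\tau\le R_i\qquad\text{and}\qquad d_F(\tau,X)>\delta_\tau+h_i . \]
Let $W_i$ be the set of witnesses in $C_i$.

\begin{lemma}\label{lem:witness}
If $F(X)>(1+\eps)\Lambda$, then $\sum_i\mu(C_i\setminus W_i)\le1-2\eta$. In particular, $\mu(W_i)\ge\gamma$ for some $i$.
\end{lemma}
\begin{proof}
Write $F=F(X)$. Every $\tau\in C_i$ satisfies $d_F(o_i,X)\le\delta_\tau+D_\tau$. Since $f$ is a monotone norm,
\[ d_F(o_i,X)\,f(\one_{C_i})\le f(\delta)+f(D)\le2F , \]
that is, $d_F(o_i,X)\le2\rho_iF/\Lambda$. If $\tau\in C_i$ has $\delta_\tau>R_i$, then $\rho_i<\eta\delta_\tau$, and the triangle inequality gives $d_F(\tau,X)\le\delta_\tau+2\eta\delta_\tau F/\Lambda$. So every $\tau\in C_i\setminus W_i$ satisfies
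\[ D_\tau\le(1+\eta)\big(\delta_\tau+h_i+2\eta\delta_\tau F/\Lambda\big). \]
By (\ref{eq:oracle}) we have $\langle w,\delta\rangle\le\Lambda$ and $h_i\langle w,\one_{C_i}\rangle\le\gamma\Lambda$. Moreover, $\Lambda/F\le1/(1+\eps)\le1-6\eta$. Multiplying by $w_\tau/F$ and summing, we obtain
\[ \sum_i\mu(C_i\setminus W_i)\le(1+\eta)\Big((1+\eta)\frac\Lambda F+2\eta\Big)\le(1+\eta)(1-3\eta)\le1-2\eta . \qedhere\]
\end{proof}

Call a block of $o_i$ \emph{seen} if some anchor is within $R_i$ of its hull. Every vertex of a seen block is within $7\ell R_i$ of an anchor.

\begin{lemma}\label{lem:seen}
Suppose that $\mu(W_i)\ge\gamma$.
\begin{itemize}
\item[(i)] Some witness $\tau\in W_i$ needs only seen blocks of $o_i$.
\item[(ii)] If $d_F(x_i,o_i)\le8\ell R_i$, then every vertex of a seen block of $o_i$ is within $h_i$ of $G(X)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Take a block that is not seen, and extend its hull by $R_i$ on both sides. This closed interval contains no anchor, so its weight in line~4 is less than $\gamma/\ell$. If $\tau\in W_i$ needs the block, then the interval contains an element of $V_{\delta_\tau}(\tau)$, which belongs to $V(\tau)$ by Lemma~\ref{lem:turns}(ii). The witnesses that need the block therefore have total mass less than $\gamma/\ell$. There are at most $\ell$ blocks, so some witness needs no unseen block.

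(ii) For every $\tau\in W_i$,
\[ h_i<D_\tau\le(1+\eta)(R_i+8\ell R_i)\le10\ell R_i\le Kh_i . \]
The interval $[h_i,Kh_i]$ thus has weight at least $\gamma$ in line~5, and it contains some $\sigma\in\Sigma$. Around every anchor, $G(X)$ contains a grid of spacing $\sigma/K\le h_i$ that extends to distance $K\sigma\ge10\ell R_i$ on both sides.
\end{proof}

\subsection{Searching for the centers}

We explore a tree whose nodes are solutions in $\Delta_\ell^k$. At the root, every center is the curve $(0,0)$. The children of a node $X$ are obtained by choosing $i\in[k]$ and making one of two \emph{moves}, in all possible ways:
\begin{itemize}
\item \emph{replace} $x_i$ by a curve of $\Delta_\ell$ whose vertices lie in $G(X)$; or
\item \emph{insert} one or more vertices from $G(X)$ into $x_i$, at any positions, keeping the complexity at most $\ell$.
\end{itemize}
The \emph{price} of a move is the number of vertices it takes from $G(X)$. We explore all sequences of moves of total price at most $2k\ell$, and return the node with the smallest value $F(X)$.

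\begin{theorem}\label{thm:main}
Let $P$ be a family of $n$ curves from $\Delta_m$ and let $f$ be a monotone norm. In time $(k\ell/\eps)^{O(k\ell)}(nm+T_f)$ we can deterministically compute $X\in\Delta_\ell^k$ and a number $F(X)$ with
\[ \cost_f(P,X)\le F(X)\le(1+\eps)\opt_f(P). \]
\end{theorem}
\begin{proof}
The first inequality holds at every node, by monotonicity. For the second we show that some node has $F(X)\le(1+\eps)\Lambda$. This suffices, because the tree depends on neither $O$ nor $\Lambda$.

Call a set $\BB$ of blocks of $o_i$ \emph{admissible} if it includes all blocks needed by some $\tau\in C_i$ with $\delta_\tau\le R_i$. In that case Theorem~\ref{thm:blocks} and the triangle inequality through $\tau$ give
\begin{equation}\label{eq:admissible}
d_F(o_i[\BB],o_i)\le2R_i .
\end{equation}
We follow a path from the root along which every index $i$ is in one of three states.
\begin{itemize}
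\item \emph{Free}: nothing is required of $x_i$.
\item \emph{Coarse}: $d_F(x_i,o_i)\le8\ell R_i$.
\item \emph{Fine}: for an admissible set $\BB_i$, the curve $x_i$ arises from $o_i[\BB_i]$ by moving each vertex by at most $h_i$.
\end{itemize}
By (\ref{eq:admissible}), a fine index also satisfies $d_F(x_i,o_i)\le2R_i+h_i\le8\ell R_i$. At the root all indices are free.

Suppose that the current node has $F(X)>(1+\eps)\Lambda$. By Lemmas~\ref{lem:witness} and~\ref{lem:seen}(i), there are an index $i$ with $\mu(W_i)\ge\gamma$ and a witness $\tau\in W_i$ whose set $\BB$ of needed blocks consists of seen blocks. The set $\BB$ is admissible. Our move depends on the state of $i$.

\emph{Case 1: $i$ is free.} Move each vertex of $o_i[\BB]$ to its nearest anchor, and replace $x_i$ by the result. Its distance to $o_i$ is at most $7\ell R_i+2R_i\le8\ell R_i$. The index becomes coarse.

\emph{Case 2: $i$ is coarse.} Move each vertex of $o_i[\BB]$ to its nearest point of $G(X)$, and replace $x_i$ by the result. By Lemma~\ref{lem:seen}(ii) the index becomes fine, with $\BB_i=\BB$.

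\emph{Case 3: $i$ is fine.} If $\BB\subseteq\BB_i$, then Theorem~\ref{thm:blocks} would give $d_F(\tau,x_i)\le\delta_\tau+h_i$, and $\tau$ would not be a witness. So $\BB\setminus\BB_i\ne\emptyset$. Round the vertices of the blocks in $\BB\setminus\BB_i$ to $G(X)$, and insert them into $x_i$ at the positions given by their order along $o_i$. By Lemma~\ref{lem:seen}(ii) the index remains fine, with $\BB_i\cup\BB$ in place of $\BB_i$.

For each index, Case~1 has price at most $\ell$. Case~2 and all occurrences of Case~3 together have price equal to the current complexity of $o_i[\BB_i]$, which is at most $\ell$. So the total price never exceeds $2k\ell$, and the path stays in the tree. Every move has positive price, so the path must end. It can only end at a node with $F(X)\le(1+\eps)\Lambda$.

To count the nodes, describe a path by one record for each vertex taken from a candidate set. The record gives the index $i$, the position of the vertex in the new $x_i$, and its rank in $G(X)$. It also says whether the vertex begins a replacement, begins an insertion, or continues the current move. There are at most $2k\ell$ records, each with $(k\ell/\eps)^{O(1)}$ possible values. Hence there are $(k\ell/\eps)^{O(k\ell)}$ nodes. By Observation~\ref{obs:quantiles} and Lemma~\ref{lem:distance}, Algorithm~\ref{alg:cand} takes time $(k\ell/\eps)^{O(1)}nm+T_f$ at each of them.
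\end{proof}

In the problem with $z$ \emph{outliers} we also choose a set of at most $z$ input curves, whose distances are replaced by $0$ before $f$ is applied.

\begin{theorem}\label{thm:outliers}
The $(k,\ell,f)$-clustering problem with $z$ outliers has a deterministic $(1+\eps)$-approximation algorithm with running time $(k\ell/\eps)^{O(k\ell)}((z+1)/\eps)^{O(z)}(nm+T_f)$.
\end{theorem}
\begin{proof}
Let $z\ge1$. A node now also holds a set $Y\subseteq P$, which is empty at the root, and line~1 of Algorithm~\ref{alg:cand} sets $D_\tau=0$ for $\tau\in Y$. If $|Y|<z$, we allow a third move, of price $0$, which adds to $Y$ a curve with $\mu_\tau\ge\eta/z$. There are at most $z/\eta$ such curves. The bound on the number of nodes grows by a factor of at most $2^{2k\ell+z}(1+z/\eta)^z$.

Fix a solution $O$ with outlier set $Z$, and a number $\Lambda$ above its cost. Put $\delta_\tau=0$ on $Z$, and let $C_1,\dots,C_k$ partition $P\setminus Z$. We maintain $Y\subseteq Z$ in addition to the three states. The inequality of Lemma~\ref{lem:witness} remains valid, since its proof compares $D_\tau$ with $d_F(\tau,X)$ only for $\tau\in\bigcup_iC_i$. So at a node with $F(X)>(1+\eps)\Lambda$, either $\mu(W_i)\ge\gamma$ for some $i$, or $\mu(Z)\ge\eta$. In the first case we move as before. In the second, some $\tau\in Z$ has $\mu_\tau\ge\eta/z$. It is not in $Y$, where $\mu$ vanishes, and we add it to $Y$. This happens at most $z$ times, so the path again ends at a node with $F(X)\le(1+\eps)\Lambda$.
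\end{proof}

\section{Constrained $(k,\ell,f)$-clustering}

If the clusters are constrained, for instance in size, a curve need not be assigned to its nearest center. For a partition $\mathcal C=(C_1,\dots,C_k)$ of $P$ and $X\in\Delta_\ell^k$, let $\cost_f(\mathcal C,X)$ be the norm of the vector with entries $d_F(\tau,x_i)$ for $\tau\in C_i$. For symmetric norms we can generate good centers without knowing the partition or the norm.

\begin{theorem}\label{thm:list}
In time $(k\ell/\eps)^{O(k\ell)}(nm+n\log n)$ we can deterministically compute a list $\mathcal L\subset\Delta_\ell^k$ of size $(k\ell/\eps)^{O(k\ell)}\log^kn$ with the following property. For every partition $\mathcal C$ and every $O\in\Delta_\ell^k$, there is an $X\in\mathcal L$ such that
\[ \cost_f(\mathcal C,X)\le(1+\eps)\cost_f(\mathcal C,O) \]
for all symmetric monotone norms $f$ at once.
\end{theorem}

In this section $\eta=\eps/20$, $\gamma=\eta/k$ and $M=3k\ell+\lceil3\ell(\ell+1)/\gamma\rceil$. We find anchors from heavy cells at many scales, in the spirit of Frahling and Sohler~\cite{fs}.

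For $\theta>0$, form a multiset by collecting, from every input curve, the values at those landmarks that are endpoints or $\theta$-turns. Cover it by disjoint \emph{cells} $[v,v+\theta)$, each starting at the smallest element not yet covered. The \emph{load} of a cell is the number of elements in it. Select the $M$ cells of largest load, or all cells if there are fewer, and let $A_\theta$ be the set of their left endpoints.

Fix $\mathcal C$ and $O$. Put $\delta_\tau=d_F(\tau,o_i)$ for $\tau\in C_i$, and $N(\theta)=|\{\tau\in P:\delta_\tau>\theta\}|$.

\begin{lemma}\label{lem:cells}
Let $0<\theta\le R$. Let $\BB$ be a set of $R$-blocks of $o_i$ that includes every block with a vertex within $2\theta$ of $A_\theta$. Among the curves $\tau\in C_i$ with $\delta_\tau\le\theta$, there are at most $\gamma N(\theta)$ for which $(\tau,\theta)$ needs a block outside $\BB$.
\end{lemma}
\begin{proof}
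A closed interval of length $2\theta$ meets at most three cells. By Lemma~\ref{lem:turns}, a curve with $\delta_\tau\le\theta$ contributes exactly the values in $V_\theta(\tau)$, and each of them is within $\theta$ of a vertex of $O$. All these contributions therefore lie in at most $3k\ell$ cells. The other cells have total load at most $(\ell+1)N(\theta)$. If some cell is not selected, then at least $M-3k\ell$ of these other cells are selected. So an unselected cell has load at most
\[ \frac{(\ell+1)N(\theta)}{M-3k\ell}\le\frac{\gamma N(\theta)}{3\ell}. \]
Suppose that $\delta_\tau\le\theta$ and $(\tau,\theta)$ needs a block outside $\BB$. Then $\tau$ contributes a value within $\theta$ of a vertex of that block. The cell of this value is not selected, since its left endpoint is within $2\theta$ of the vertex. At most $3\ell$ cells come within $\theta$ of a vertex of $o_i$, and the bound follows.
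\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
\emph{The list.} Apply Theorem~\ref{thm:main} to the maximum norm with $\eps=1$. We obtain centers $X^0$ and a number $r$, and every $\tau\in P$ is within $r$ of some center $\pi(\tau)$ of $X^0$. Put all $k$-tuples of centers of $X^0$ into $\mathcal L$.

Next, consider each positive number of the form $b=r+d_F(x,x')$, where $x,x'$ are centers of $X^0$, possibly equal. Let $\theta_t=(1+\eta)^t\,b/(8n)$ for $t\in\ZZ$, and let $J=\lceil\log_{1+\eta}(8n^2)\rceil$. For $s\in\{\theta_0,\dots,\theta_J\}$ define
\[ A(s)=\bigcup_{t:\ \gamma s\le\theta_t\le s/\eta}A_{\theta_t},\qquad G(s)=\{a+j\gamma s: a\in A(s),\ j\in\ZZ,\ |j|\le7\ell/(\eta\gamma)\}. \]
For all $s_1,\dots,s_k\in\{\theta_0,\dots,\theta_J\}$, add to $\mathcal L$ every $X\in\Delta_\ell^k$ in which each $x_i$ has its vertices in $G(s_i)$.

There are at most $k^2$ values of $b$, we have $J=O(\eps^{-1}\log n)$, and $|G(s)|=(k\ell/\eps)^{O(1)}$. This gives the size bound. After the landmark values have been sorted once, each $A_\theta$ takes $O(n\ell)$ time. Since $\ln^kn\le k!\,n$, the time bound follows.

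\emph{The scales.} Let $\delta_{\max}=\max_\tau\delta_\tau$, so that $r\le2\delta_{\max}$. We ignore empty clusters. Pick $\tau_i\in C_i$ and let
\[ b=r+\max_i\max_{\tau\in C_i}d_F(\pi(\tau),\pi(\tau_i))\le3r+2\delta_{\max}\le8\delta_{\max}. \]
Every curve of $C_i$ is within $b$ of $\pi(\tau_i)$. Every symmetric monotone norm satisfies
\begin{equation}\label{eq:tiny}
f\big((\delta_{\max}/n)\one_P\big)\le f(\delta),
\end{equation}
by the triangle inequality. So if $\delta_{\max}\ge nb$, then the tuple $(\pi(\tau_i))_i$ proves the theorem.

Assume from now on that $\delta_{\max}<nb$, and use the sequence $\theta_t$ of this $b$. Then $N(\theta_J)=0$. Let $s_i$ be the first of $\theta_0,\dots,\theta_J$ with $N(s_i)<|C_i|/2$. We claim that
\begin{equation}\label{eq:scale}
f(s_i\one_{C_i})\le4f(\delta).
\end{equation}
If $s_i=\theta_0$, this follows from (\ref{eq:tiny}). Otherwise at least $\lceil|C_i|/2\rceil$ entries of $\delta$ exceed $s_i/2$. Split $C_i$ into two sets of at most this size. By symmetry and monotonicity, each contributes at most $2f(\delta)$.

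\emph{The centers.} Put $R_i=s_i/\eta$. Let $\BB_i$ be the set of $R_i$-blocks of $o_i$ with a vertex within $2R_i$ of $A(s_i)$, and let $o_i'=o_i[\BB_i]$. Lemma~\ref{lem:cells} applies to $\BB_i$ for every $\theta_t\in[\gamma s_i,R_i]$.

Apply it first with $\theta=s_i$. More than half of the curves of $C_i$ have $\delta_\tau\le s_i$, and fewer than half are exceptions. So for one such curve, $(\tau,s_i)$ needs only blocks of $\BB_i$. By Theorem~\ref{thm:blocks}, $o_i'$ is a curve and $d_F(o_i',o_i)\le2s_i$.

Every vertex of $o_i'$ is within $7\ell R_i$ of $A(s_i)$, and hence within $\gamma s_i$ of $G(s_i)$. So $\mathcal L$ contains an $X$ with $d_F(x_i,o_i')\le\gamma s_i$ for all $i$. This $X$ does not depend on $f$.

\emph{The cost.} For $\tau\in C_i$ let
\[ y_\tau=\frac{\max\{0,\ d_F(\tau,o_i')-2\gamma s_i\}}{1+2\eta}. \]
We claim that for every $\theta=\theta_t$ with $t\in\ZZ$, at most $\gamma N(\theta)$ curves of $C_i$ satisfy $\delta_\tau\le\theta<y_\tau$.
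\begin{itemize}
\item If $\theta>R_i$ there are none, since $\delta_\tau\le\theta$ implies $d_F(\tau,o_i')\le\theta+2s_i\le(1+2\eta)\theta$.
\item If $\gamma s_i\le\theta\le R_i$, the claim follows from Lemma~\ref{lem:cells} and Theorem~\ref{thm:blocks}.
\item If $\theta<\gamma s_i$, apply these two results to the first member $\theta'$ of the sequence with $\theta'\ge\gamma s_i$. Apart from at most $\gamma N(\theta')\le\gamma N(\theta)$ exceptions, the curves with $\delta_\tau\le\theta$ have $d_F(\tau,o_i')\le\theta'\le2\gamma s_i$, so $y_\tau=0$.
\end{itemize}
Summing over $i$, at most $(1+\eta)N(\theta_t)$ entries of $y$ exceed $\theta_t$. Hence, for every real $u>0$, at most $(1+\eta)N(u/(1+\eta))$ entries of $y$ exceed $u$. The sum of the $q$ largest entries of $y$ equals
\[ \int_0^\infty\min\big\{q,\ |\{\tau:y_\tau>u\}|\big\}\,du , \]
so for every $q$ it is at most $(1+\eta)^2$ times the corresponding sum for $\delta$. In other words, $y$ is weakly majorized by $(1+\eta)^2\delta$. It is therefore entrywise at most a convex combination of permutations of that vector~\cite{moa}, and $f(y)\le(1+\eta)^2f(\delta)$.

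Finally, $d_F(\tau,x_i)\le(1+2\eta)y_\tau+3\gamma s_i$ for $\tau\in C_i$. With (\ref{eq:scale}) we get
\[ \cost_f(\mathcal C,X)\le\big((1+2\eta)(1+\eta)^2+12\eta\big)f(\delta)\le(1+17\eta)f(\delta)\le(1+\eps)\cost_f(\mathcal C,O).\qedhere \]
\end{proof}

\begin{corollary}
Let $f$ be a symmetric monotone norm, and restrict the partition of $P$ to an arbitrary non-empty family. Suppose that for a given $n\times k$ matrix of distances, a cheapest permitted partition and its cost can be found in time $T$. Then the constrained problem can be $(1+\eps)$-approximated deterministically in time $(k\ell/\eps)^{O(k\ell)}(nm+T)\log^kn$.
\end{corollary}
\begin{proof}
Compute $\mathcal L$ with accuracy $\eps/3$. For each $X\in\mathcal L$, estimate all distances within a factor $1+\eps/3$ by Lemma~\ref{lem:distance}, and find a cheapest permitted partition for the estimates. Return the best pair. Its ratio is at most $(1+\eps/3)^2\le1+\eps$.
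\end{proof}

For example, under upper and lower bounds on the cluster sizes, network flow gives a polynomial $T$ for the center, median and means objectives.

\section{On computing landmarks and distances}

\begin{lemma}\label{lem:compute}
The prominences and the landmarks of a curve of complexity $m$ can be computed in $O(m)$ time.
\end{lemma}
\begin{proof}
Let $j^-$ be the last index before $j$ with $\tau(j^-)\ge\tau(j)$, or $0$ if there is none. Let $j^+$ be the first index after $j$ with $\tau(j^+)>\tau(j)$, or $m+1$ if there is none. Put
\[ \lambda_j=\min\{\tau(i):j^-<i\le j\},\qquad \lambda_j'=\min\{\tau(i):j\le i<j^+\}, \]
where $i$ ranges over integers. Then $j$ is a $\delta$-peak exactly if $\tau(j)-\max\{\lambda_j,\lambda_j'\}>2\delta$.

We compute all $\lambda_j$ in one scan with a stack. At $j$, pop the indices $i$ with $\tau(i)<\tau(j)$. Their ranges $(i^-,i]$ partition $(j^-,j-1]$, so $\lambda_j$ is the minimum of $\tau(j)$ and their values $\lambda_i$. Then push $j$. A reverse scan, in which ties are also popped, gives all $\lambda_j'$. We do the same for $-\tau$, and find the landmarks by linear-time selection.
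\end{proof}

\begin{lemma}\label{lem:distance}
Given $\tau\in\Delta_m$, $x\in\Delta_\ell$ and $0<\eta\le1$, we can compute a number between $d_F(\tau,x)$ and $(1+\eta)d_F(\tau,x)$ in time $O(m\ell\log(2/\eta)+\ell^2\log\ell)$.
\end{lemma}
\begin{proof}
Let $e=e(\tau)$, and let $\widehat\tau$ be the subsequence of $\tau$ at its landmarks. We claim that $d_F(\tau,\widehat\tau)\le2e$. Let $s<u$ be consecutive landmarks, say with $\tau(s)\le\tau(u)$. There is no $e$-turn in $(s,u)$, so by Observation~\ref{obs:turn} the piece $\tau[s,u]$ stays in $[\tau(s)-2e,\tau(u)+2e]$. If $\tau(t)-\tau(t')>4e$ for some $s\le t<t'\le u$, then $\tau(t)$ exceeds both $\tau(s)$ and $\tau(t')$ by more than $2e$. This would give an $e$-peak in $(s,t')$. The claim now follows from Observation~\ref{obs:segment}.

Compute $U=2e+d_F(\widehat\tau,x)$. Since $e\le d_F(\tau,x)$ by Lemma~\ref{lem:turns}(ii), we have
\[ d_F(\tau,x)\le U\le4e+d_F(\tau,x)\le5\,d_F(\tau,x). \]
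Bisect $[U/5,U]$ with the decision procedure of~\cite{ag} until the interval has length at most $\eta U/5$, and return its upper end.
\end{proof}

\section{Hardness of approximation}

Our univariate instances are increasing curves with small zigzags, like those used in~\cite{dks} to show that the doubling dimension is unbounded. Fix a set $[U]$ of \emph{positions}. For $h\in[0,6]^U$ let
\[ \tau_h=0,\ \ 20+\tfrac{h_1}2,\ 20-\tfrac{h_1}2,\ \ \dots,\ \ 20U+\tfrac{h_U}2,\ 20U-\tfrac{h_U}2,\ \ 20(U+1). \]
The two vertices of a position with $h_u=0$ are redundant, and we do not count them. For $S\subseteq[U]$ let $c_S=\tau_{4\cdot\one_S}$, which has complexity $2|S|+2$. For $A\subseteq T\subseteq[U]$ let $\tau_{A,T}$ be the curve $\tau_h$ with $h=6$ on $A$, $h=2$ on $T\setminus A$, and $h=0$ elsewhere. It demands a zigzag at the positions of $A$ and tolerates one at the positions of $T$.

\begin{lemma}\label{lem:gadget}
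(i) If $A\subseteq S\subseteq T$, then $d_F(\tau_{A,T},c_S)\le1$.
(ii) If $h_u'=0$, then $d_F(\tau_h,\tau_{h'})\ge h_u/2$. In particular, $d_F(\tau_{A,T},\tau_{A',T'})<3$ implies $A\subseteq T'$.
\end{lemma}
\begin{proof}
(i) Corresponding vertices differ by at most $1$. (ii) Otherwise $\tau_{h'}$ takes a value above $20u$ and later a value below $20u$. But it crosses this level only once, upwards.
\end{proof}

ETH implies that for some $c_0>0$, 3-colorability of graphs with $N$ vertices cannot be decided in time $O(2^{c_0N})$~\cite{ipz}. We group the vertices of the graph as Lokshtanov, Marx and Saurabh do~\cite{lms}.

\begin{theorem}\label{thm:eth}
Assume ETH. There is a constant $c>0$ such that for every fixed $\ell\ge6$, no algorithm approximates $(k,\ell)$-center for time series within a factor below $3/2$ in time $k^{ck\ell}(nm)^{O(1)}$.
\end{theorem}
\begin{proof}
Take a graph with $N$ vertices, where $N$ is large. Let $s=\lfloor\ell/2\rfloor-2\ge1$, and let $g$ be least with $gs3^g\ge N$. Put $q=3^g$ and $k=4q$. Then $gsq\le6N$. After adding isolated vertices, split the graph into $sq$ groups of $g$ vertices, and identify the colorings of each group with $[q]$.

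The positions are a \emph{left} and a \emph{right variable} for each group, together with $2q$ \emph{left} and $2q$ \emph{right markers}. Let $Y$ be the set of variables. We build one instance for each map $\chi$ from the markers to $[q]$ that is non-decreasing on each side. There are at most $2^{6q}$ such maps.

Let $u,i$ be a left variable and marker, and $v,j$ a right variable and marker. Color the group of $u$ by $\chi(i)$, and separately the group of $v$ by $\chi(j)$. Call $(u,i,v,j)$ a \emph{conflict} if these colorings disagree on a vertex, or if a vertex in the first is adjacent to a vertex of the same color in the second. The input curves are:
\begin{itemize}
\item[(a)] for each marker $i$, the curve $\tau_{\{i\},\,Y\cup\{i\}}$;
\item[(b)] for each variable $u$, the curve $\tau_{\{u\},T}$, where $T$ consists of $Y$ and the markers on the side of $u$;
\item[(c)] for each conflict $(u,i,v,j)$, the curve $\tau_{\emptyset,\,(Y\setminus\{u,v\})\cup\{i,j\}}$.
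\end{itemize}

Suppose that the graph has a proper 3-coloring, in which $n_a$ groups receive the coloring $a\in[q]$. Since $\sum_a\lceil n_a/s\rceil\le2q$, some $\chi$ takes each value $a$ on at least $\lceil n_a/s\rceil$ markers of each side. Attach every variable to a marker of its side that carries the coloring of its group, with at most $s$ variables per marker. Let $S_i$ consist of the marker $i$ and its variables. The $k$ curves $c_{S_i}$ have complexity at most $2s+4\le\ell$. By Lemma~\ref{lem:gadget}(i) they serve the curves (a) and (b) within distance $1$. For a conflict $(u,i,v,j)$ we have $u\notin S_i$ or $v\notin S_j$, and always $v\notin S_i$ and $u\notin S_j$. So $c_{S_i}$ or $c_{S_j}$ serves its curve within distance $1$.

Conversely, suppose that some instance has a solution of cost below $3/2$. Two curves in one cluster are then at distance less than $3$, and Lemma~\ref{lem:gadget}(ii) applies to them. The $k$ curves (a) lie in different clusters, so we can name the clusters by the markers. The curve of a variable $u$ lies in a cluster $i(u)$ on the side of $u$. If $(u,i(u),v,i(v))$ were a conflict, its curve could only lie in cluster $i(u)$ or $i(v)$. But it cannot share a cluster with the curve of $u$ or of $v$. So there is no such conflict, and the values $\chi(i(u))$ define a proper 3-coloring.

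An algorithm with ratio below $3/2$ therefore decides 3-colorability. We have $n,m=N^{O(1)}$ and $q=o(N)$. Since $\ell\le7s$, we also have $k\ell\log_2k\le112\,gsq\le672N$. The total time would be $2^{672cN+o(N)}$, which contradicts ETH if $c<c_0/672$.
\end{proof}

The next theorem shows that the dependence on $z$ in Theorem~\ref{thm:outliers} cannot be made polynomial unless $\mathrm{FPT}=\mathrm{W}[1]$.

\begin{theorem}\label{thm:hard-outliers}
If $z$ is part of the input, approximating $(1,\ell)$-center with $z$ outliers for time series within a factor below $3$ is W[1]-hard with parameter $\ell$.
\end{theorem}
\begin{proof}
We reduce from finding a clique of size $s$ in a graph $([U],E)$ with $|E|\ge\binom s2$. Take one curve $\tau_{\{u,v\},[U]}$ for each edge $\{u,v\}$, and put $\ell=2s+2$ and $z=|E|-\binom s2$. If $S$ is a clique of size $s$, then $c_S$ has cost at most $1$.

Conversely, let $c\in\Delta_\ell$ be within $\delta<3$ of the curves of $\binom s2$ edges. For each endpoint $u$ of such an edge, the vertices $20u\pm3$ of its curve are $\delta$-turns. By Lemma~\ref{lem:turns}(i), $c$ has a vertex in $(20u-6,20u)$ and another in $(20u,20u+6)$. These intervals are pairwise disjoint and contain neither end of $c$. So the $\binom s2$ edges have at most $s$ endpoints in total, and they form a clique.
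\end{proof}

For curves in the plane, the Fr\'echet distance is defined using the Euclidean norm.

\begin{theorem}\label{thm:plane}
For curves in the plane with $m=10$ and any fixed $\ell\ge6$, approximating $(k,\ell)$-center within a factor below $2$ is W[1]-hard with parameter $k$.
\end{theorem}
\begin{proof}
Marx~\cite{marx} proved that it is W[1]-hard, with parameter $k$, to decide whether $n$ points in the plane can be covered by $k$ axis-parallel unit squares. Equivalently, we must pierce $n$ unit squares with $k$ points. Axis-parallel rectangles have a common point exactly if they intersect pairwise, so the answer depends only on the order of the coordinates on each axis. We may therefore assume that we have rectangles $[a,b]\times[a',b']$ whose coordinates are multiples of $10$, with $a,b\in[10,20n]$ and $a',b'\in[20n+10,40n]$.

Put $L=40n+10$. Represent a rectangle by the curve
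\[ (0,2),(a,2),(a,0),(b,0),(b,-2),(a',-2),(a',0),(b',0),(b',2),(L,2), \]
and a point $(p,p')$ by the curve
\[ (0,1),(p,1),(p,-1),(p',-1),(p',1),(L,1). \]
Suppose that the point lies in the rectangle. Traverse the two curves at equal abscissae, and take the vertical edges in the order $a,p,b,a',p',b'$. This keeps them within distance $1$. So $k$ piercing points give a solution of cost at most $1$.

Now take two disjoint rectangles, with indices $1$ and $2$. Up to exchanging them, $b_1<a_2$ or $b_1'<a_2'$. In the first case, curve $1$ contains $(b_1+5,-2)$, while curve $2$ has height $2$ throughout $(b_1,b_1+10)$. In the second, curve $1$ contains $(b_1'+5,2)$, while curve $2$ has height $-2$ throughout $(b_1',b_1'+10)$. Either way their Fr\'echet distance is at least $4$. In a solution of cost below $2$, the rectangles of each cluster thus intersect pairwise, and $k$ points pierce all rectangles.
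\end{proof}

\section{Scatter dimension of the metric space}\label{sec:scatter}

Following~\cite{abbasi}, an \emph{$\eps$-scattering} is a sequence of pairs $(x_i,p_i)$, each consisting of a center and an input, with $d_F(x_i,p_i)>1+\eps$ for all $i$ and $d_F(x_j,p_i)\le1$ for $i<j$. The $\eps$-scatter dimension is bounded if such sequences have bounded length.

\begin{lemma}
For $\ell\ge4$ and $0<\eps<1$, time series with centers in $\Delta_\ell$ have unbounded $\eps$-scatter dimension.
\end{lemma}
\begin{proof}
For $u\in[U]$ take $x_u=c_{\{u\}}$ and $p_u=\tau_{\emptyset,[U]\setminus\{u\}}$. Lemma~\ref{lem:gadget} gives $d_F(x_u,p_u)\ge2$, and $d_F(x_v,p_u)\le1$ for $v\ne u$. The length $U$ is arbitrary.
\end{proof}

So Theorem~\ref{thm:main} does not follow from a bound on this dimension. The lemma does not rule out a bound on the algorithmic variant, in which the centers are chosen by a fixed strategy.

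\end{document}
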